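# Generally convergent rational multiple-root finders and their number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamical planes often suggest that a multiple-root finder with a few evaluations per step converges from almost every initial guess. We study how many evaluations this behavior requires on the class of complex polynomials with $r$ distinct zeros of prescribed multiplicities. The methods are rational and without memory, and the zeros of a given multiplicity $m\ge2$ are attracting. If $r\ge4$, and either the information is of Hermite type or only one zero is multiple, we prove that general convergence needs at least $r$ evaluations per step. Whenever a generally convergent method exists, $r+2$ evaluations suffice. For polynomials of degree $d$ with one $m$-fold zero and $d-m\ge3$ simple zeros, the least number therefore lies between $d-m+1$ and $d-m+3$, even if adaptively chosen linear functionals are allowed. For a double zero and $d\ge5$ it is exactly $d+1$, the number of coefficients of the polynomial. The proofs combine McMullen's rigidity theorem with an analysis of colliding zeros.

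**Keywords** Nonlinear equations, multiple roots, multipoint methods, general convergence, complex dynamics, lower bounds.

## 1 Introduction

An iterative method for a zero of known multiplicity $m$ is judged by its order, by the number of evaluations in one step, and by the set of initial guesses from which it converges. The usual starting point is the modified Newton method

$$x_{k+1}=x_k-m\frac{f(x_k)}{f'(x_k)}. \tag{1}$$

For simple zeros, the relation between the first two criteria is given by the Kung–Traub conjecture [1], recently proved by Colbrook [2]. This paper concerns the relation between the last two.

Li et al. [3] reached order four with three evaluations by the rational scheme

$$y_k=x_k-\frac{2m}{m+2}\frac{f(x_k)}{f'(x_k)},\qquad x_{k+1}=x_k-\frac{m(m-2)\theta_k-m^2}{2(1-\theta_k)}\frac{f(x_k)}{f'(x_k)}, \tag{2}$$

where $\theta_k=\left(\frac{m+2}{m}\right)^m f'(y_k)/f'(x_k)$. Behl et al. [4] proposed an eighth-order family with four evaluations, based on $m$-th roots of quotients of function values. Such roots are costly and their branch can affect the order [5, 6], so rational schemes remain of interest.

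These methods are commonly compared through their basins of attraction [4, 7]. The dynamical planes in [4] are striking. For a cubic with a double zero, and for a polynomial of degree eight with a triple zero, some methods appear to ignore the simple zeros and to converge globally to the multiple one. It is natural to ask whether a few evaluations per step can guarantee this on a whole class of polynomials.

The known negative results do not answer the question. Wasilkowski [8] excluded globally convergent stationary iterations with linear information on the class of all analytic functions with simple zeros. McMullen [9] proved that no rational iteration in one variable is generally convergent for all polynomials of a given degree $d\ge4$. The Weierstrass and Ehrlich–Aberth methods also fail to be generally convergent [10, 11]. However, a unique multiple zero is a rational function of the coefficients. So generally convergent methods for it do exist, and the question is what they cost.

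We show that, for rational methods without memory and under the hypotheses of Theorem 1, general convergence costs almost as much as recovering the polynomial. In particular, consider polynomials with one multiple zero and at least three simple ones. An infinite iteration then saves at most two evaluations *per step* over a closed rational formula for the multiple zero, and for a double zero it saves none. No assumption is made on the degree of the iteration function or on its invariance under changes of variable, and linear convergence is allowed. Methods with radicals, such as those of [4], are not covered.

The rigidity theorem, the cross-ratio argument and the algorithm for cubics that we use are McMullen's [9]. Wronskians are used against adaptive evaluations, in a different way, in [2]. The new ingredient is to follow the iteration through successive collisions of zeros. When two zeros separate, they move to first order while the polynomial moves only to second order. A method with few evaluations is still holomorphic at such a collision, so it cannot follow them.

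Section 2 defines the class of methods, proves the bounds, and describes special cases in which two evaluations suffice. Section 3 applies the results to test problems, and Section 4 contains the conclusions.

## 2 Development of the bounds

A *type* is a list $\lambda=(m_1,\dots,m_r)$ of positive integers, and its degree is $d=m_1+\dots+m_r$. Let $V$ be the space of complex polynomials of degree at most $d$. We denote by $P_\lambda$ the family

$$f(t)=a\prod_{j=1}^r(t-\xi_j)^{m_j},\qquad a\ne0,\quad \xi_j\ \text{distinct},$$

regarded as an irreducible variety with coordinates $(a,\xi_1,\dots,\xi_r)$. *Generic* means outside a proper algebraic subset.

A *rational method with $n$ evaluations* is an iteration $x_{k+1}=T_f(x_k)$, where

$$s_i=L_i(x,s_1,\dots,s_{i-1})[f]\quad(1\le i\le n),\qquad T_f(x)=Z(x,s_1,\dots,s_n). \tag{3}$$

Here $Z$ is a rational function, and $L_i$ is a linear functional on $V$ whose coefficients are rational functions of the indicated arguments. They may depend on $\lambda$. We require that no denominator vanish at a generic point of $P_\lambda\times\mathbb C$, and we regard $T_f$ as a rational map of the Riemann sphere.

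The usual case is $s_i=f^{(l_i)}(y_i)$, with $y_i$ rational in $x,s_1,\dots,s_{i-1}$. Such a method is of *Hermite type* if $l_i$ is the number of earlier nodes identical to $y_i$. This means that a derivative is evaluated at a node only after all lower ones. Thus (1) is of Hermite type and (2) is not.

**Definition 1** Let $m\ge2$ be an entry of $\lambda$. The method (3) is *generally convergent for $(\lambda,m)$* if

1. for $f$ in a dense open subset of $P_\lambda$, every zero of multiplicity $m$ is an attracting fixed point of $T_f$;
2. the pairs $(f,x_0)$ whose orbit converges to some zero of $f$ are dense in $P_\lambda\times\mathbb C$.

Attracting includes superattracting. The usual definition asks for a dense open set of pairs in the second condition. Our weaker requirement makes the lower bounds stronger, and the methods we construct satisfy the usual one.

The lower bounds use the following hypothesis.

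**(H)** *The method is of Hermite type, or $\lambda$ has only one entry greater than $1$.*

In the second case the functionals in (3) are arbitrary.

**Theorem 1** *Let $\lambda$ have $r$ entries, one of which is $m\ge2$.*

*(a) A generally convergent rational method for $(\lambda,m)$ exists if and only if $m$ occurs at most three times in $\lambda$. In that case there is one that uses only the $r+2$ values $f(x),f'(x),\dots,f^{(r+1)}(x)$.*

*(b) If $r\ge4$ and (H) holds, every generally convergent rational method for $(\lambda,m)$ uses at least $r$ evaluations.*

**Theorem 2** *Suppose that $m$ occurs once in $\lambda$ and is the sum of two other entries. Consider a generally convergent rational method for $(\lambda,m)$ that satisfies (H). If the pairs whose orbit converges to the zero of multiplicity $m$ are dense, the method uses at least $r+2$ evaluations. This bound is attained.*

**Corollary 1** *Let $m\ge2$ and $d-m\ge3$. Let $n(d,m)$ be the least number of evaluations of a generally convergent rational method for the type $(m,1,\dots,1)$ of degree $d$ and the multiplicity $m$. Then*

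$$d-m+1\le n(d,m)\le d-m+3,\qquad n(d,2)=d+1 .$$

### 2.1 Auxiliary results

We first show that the data remain algebraically independent on families with fewer distinct zeros, however the evaluations are adapted. Consider

$$f(t)=u(t)\prod_{j=1}^b(t-\xi_j)^{e_j},\qquad \deg u\le d-\sum_j e_j. \tag{4}$$

The $\xi_j$ and the coefficients of $u$ are independent variables, and their number is $N=b+1+d-\sum_j e_j$. Let $F$ be the field generated over $\mathbb C$ by them and $x$, and put $F_i=\mathbb C(x,s_1,\dots,s_i)\subset F$.

**Lemma 1** *The following hold on the family (4), for $i\le n$.*

*(a) If the method is of Hermite type and $u$ is constant, then $x,s_1,\dots,s_i$ are well defined and algebraically independent for $i\le N$.*

*(b) Suppose that $L_1,\dots,L_n$ are linearly independent over the field of rational functions of their arguments. Then $x,s_1,\dots,s_i$ are well defined and algebraically independent for $i\le N-b+1$. Moreover, $\xi_1,\dots,\xi_b$ are algebraically independent over $F_i$ for $i\le N-b$.*

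*Proof* A derivation $\partial$ of $F$ over $\mathbb C(x)$ acts on the coefficients of $f$. We have

$$\partial f=q(t)\prod_j(t-\xi_j)^{e_j-1},\qquad \deg q\le N-1, \tag{5}$$

where $q(\xi_j)$ is a nonzero multiple of $\partial\xi_j$. Hence $\partial\mapsto\partial f$ is injective. By dimension, it is an isomorphism onto the space $W$ of all polynomials over $F$ of the form (5).

We argue by induction on $i$, the case $i=0$ being clear. If $x,s_1,\dots,s_{i-1}$ are independent, then $L_1,\dots,L_i$ are well defined over $F_{i-1}$. Let $K_i$ be their common kernel. If $\partial$ annihilates $s_1,\dots,s_{l-1}$, then $\partial s_l=L_l[\partial f]$. So $\partial$ annihilates $F_i$ exactly when $\partial f\in K_i$, and

$$\operatorname{trdeg}\big(F_i/\mathbb C(x)\big)=N-\dim(W\cap K_i). \tag{6}$$

For (a), we add to the induction the claim that every $\xi_j$ is transcendental over $F_i$ when $i<N$. By this claim for $i-1$, none of $y_1,\dots,y_i$ is a zero of $f$. Therefore $W\cap K_i$ corresponds to the polynomials $q$ divisible by $\omega=\prod_{l\le i}(t-y_l)$. Its dimension is $N-i$, and (6) gives the independence. If $i<N$, the choice $q=\omega$ gives a derivation over $F_i$ with all $\partial\xi_j\ne0$, which proves the claim.

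For (b), let $i\le N-b+1$. The space $K_i$ has dimension $d+1-i$ and is defined over $F_{i-1}$, over which the $\xi_j$ are independent. The Wronskian of a basis of $K_i$ is a nonzero polynomial over $F_{i-1}$, so it does not vanish at $\xi_1$. Hence vanishing to order $e$ at $\xi_1$ lowers the dimension by $e$, or to zero if the dimension is smaller than $e$. The resulting subspace is defined over $F_{i-1}(\xi_1)$, and we can repeat the argument at $\xi_2,\dots,\xi_b$.

It follows that $\dim(W\cap K_i)=N-i$, and (6) gives the independence of the data. It also follows that the subspace with all $\partial\xi_j=0$ has dimension $\max(N-i-b,0)$. For $i\le N-b$ its codimension is $b$, so the $\xi_j$ are independent over $F_i$. $\square$

For the lower bounds we may assume (H) and $n\le r+1$. If the method is not of Hermite type, we may also assume that its functionals are linearly independent. Indeed, let $L_i$ be the first one that is a combination of its predecessors. By Lemma 1(b) with $b=1$, the coefficients of this combination are defined at a generic point of $P_\lambda\times\mathbb C$. So $s_i$ can be computed from the earlier data, and that evaluation can be removed.

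For a method of Hermite type, we call every type of degree $d$ *admissible*. For the other methods, the admissible types are those of degree $d$ with exactly one entry greater than $1$. In both cases Lemma 1 gives:

$$\begin{gathered}\text{on an admissible type with } r' \text{ entries,}\\ x \text{ and the first } \min(n,r'+1) \text{ data are algebraically independent.}\end{gathered} \tag{7}$$

A point $(f,x)\in V\times\mathbb C$ is *regular* if the coefficients of all the $L_i$ are defined there, and $Z$ is holomorphic at $(x,s_1,\dots,s_n)$ as a map into the sphere. The regular points form a Zariski open set, on which $T_f(x)$ is holomorphic jointly in $f$ and $x$.

Suppose that $f_0$ has a zero $\xi$ of multiplicity $\alpha+\beta$, with $\alpha,\beta\ge1$. We split this zero by putting

$$f_\varepsilon(t)=f_0(t)\,\frac{(t-\xi-\beta\varepsilon)^\alpha(t-\xi+\alpha\varepsilon)^\beta}{(t-\xi)^{\alpha+\beta}},\qquad \xi_\varepsilon=\xi+\beta\varepsilon. \tag{8}$$

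The terms of first order cancel, so $f_\varepsilon=f_0+O(\varepsilon^2)$ in $V$. If $(f_0,x_0)$ is regular and $T_{f_0}(x_0)$ is finite, then

$$T^{(j)}_{f_\varepsilon}(x_0)=T^{(j)}_{f_0}(x_0)+O(\varepsilon^2)\qquad(j\ge0). \tag{9}$$

**Lemma 2** *Let $\lambda'$ be an admissible type with $r'$ entries.*

*(a) If $n\le r'+2$, a generic point of $P_{\lambda'}\times\mathbb C$ is regular. If $n\le r'+1$ and $Z\not\equiv x$, then also $T_f(x)\notin\{x,\infty\}$ at a generic point.*

*(b) If $r'\ge2$ and $n\le r'+1$, there is no $j$ such that $T_f(x)=\xi_j$ for generic $(f,x)\in P_{\lambda'}\times\mathbb C$.*

*Proof* (a) By (7), $x,s_1,\dots,s_{n-1}$ are independent, so all the $L_i$ are defined at a generic point. The points $(x,s_1,\dots,s_n)$ are Zariski dense in an irreducible subvariety of $\mathbb C^{n+1}$ of codimension at most one. The indeterminacy set of $Z$ has codimension at least two, which proves regularity. If $n\le r'+1$, the subvariety is all of $\mathbb C^{n+1}$, and the second assertion follows.

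(b) Suppose that there is such a $j$. Merge $\xi_j$ with another zero so that the new type is admissible. This is always possible: if the type has one multiple zero, let that zero take part in the merger. By (a), a generic point $(f_0,x_0)$ of the new type is regular.

Undo the merger by (8), with $\xi_\varepsilon$ in the role of $\xi_j$. By continuity, $T_{f_\varepsilon}(x_0)=\xi+\beta\varepsilon$ for all small $\varepsilon$. This contradicts (9). $\square$

We now turn to the dynamics. We use the following result ([9, Theorem 2.2]; see [12, Theorem 4.2] for the equivalent forms of stability).

**McMullen's rigidity theorem** *Consider an algebraic family of rational maps of degree at least two, parametrized by an irreducible quasi-projective variety. If the periods of their attracting cycles are uniformly bounded, then either all the maps are conjugate by Möbius transformations, or they are Lattès maps.*

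Lattès maps have no attracting cycles.

**Lemma 3** *Let the method be generally convergent for $(\lambda,m)$. There are an integer $D\ge0$ and a nonempty Zariski open set $\Omega\subset P_\lambda$ with the following properties. For $f\in\Omega$, the map $T_f$ has degree $D$, every zero of multiplicity $m$ is an attracting fixed point, and every attracting fixed point is a zero of $f$. If $D\ge1$, all these maps are conjugate to one rational map $R$.*

*Proof* Choose $\Omega$ so that the $T_f$ form an algebraic family of constant degree $D$. If $m_j=m$, the identity $T_f(\xi_j)=\xi_j$ holds on a dense subset of $\Omega$, hence on all of it. The multiplier $T_f'(\xi_j)$ is a bounded rational function of the parameters. So it is a constant, of modulus less than one. This proves the lemma for $D\le1$.

Let $D\ge2$. Attracting cycles and their basins persist under perturbation. An attracting cycle of period greater than one, or an attracting fixed point that is not a zero, would therefore give an open set of pairs that converge to no zero. So neither exists, and the rigidity theorem applies. $\square$

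**Lemma 4** *In the setting of Lemma 3, let $f_\nu\in\Omega$ converge to a polynomial $f_0$ of degree $d$. Let $\zeta_\nu$ be a zero of $f_\nu$ of multiplicity $m$, with $\zeta_\nu\to\xi$. If $(f_0,x_0)$ is regular for some $x_0$, then $T=T_{f_0}$ satisfies one of the following.*

*(i) $D\ge2$, the map $T$ is conjugate to $R$, and $\xi$ is an attracting fixed point of $T$.*

*(ii) $T$ is a Möbius map fixing $\xi$, and $T'(\xi)$ or $1/T'(\xi)$ is the multiplier of a fixed point of $R$.*

*(iii) $T$ is constant and equal to a zero of $f_0$. If each $T_{f_\nu}$ has only one attracting fixed point, this zero is $\xi$.*

*Proof* If $D=0$, then $T\equiv\xi$. Let $D\ge1$. Write $S_\nu$ for $T_{f_\nu}$ in the coordinate $\sigma=1/(t-\zeta_\nu)$, and $S$ for $T$ in the coordinate $\sigma=1/(t-\xi)$. If $S\equiv\infty$, then $T\equiv\xi$. Otherwise, by regularity, $S_\nu\to S$ uniformly on a disc where $S$ is finite.

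After passing to a subsequence, the conjugacies with $R$ send all the $\zeta_\nu$ to the same attracting fixed point of $R$. We place that point at $\infty$. In the coordinate $\sigma$ the conjugacies are then affine maps $\ell_\nu(\sigma)=A_\nu\sigma+B_\nu$, and

$$R(\ell_\nu(\sigma))-\ell_\nu(\sigma)=A_\nu\big(S_\nu(\sigma)-\sigma\big),\qquad S_\nu'(\sigma)=R'(\ell_\nu(\sigma)). \tag{10}$$

Along a further subsequence, one of three cases occurs.

First, $\ell_\nu$ may converge to an invertible affine map. Then (i) holds if $D\ge2$, and (ii) holds if $D=1$.

Second, $\ell_\nu$ may tend to $\infty$ outside at most one point. By (10), $S'$ equals the constant $\lim_{w\to\infty}R'(w)$. This limit is therefore finite, and it is the reciprocal of the multiplier of $R$ at $\infty$. So (ii) holds.

Third, we may have $A_\nu\to0$ and $B_\nu\to w_0\in\mathbb C$. By (10), $R(w_0)=w_0$ and $S'\equiv R'(w_0)$. If $R'(w_0)\ne0$, then (ii) holds. If $R'(w_0)=0$, then $R$ has a second attracting fixed point, and $S_\nu$ converges to a constant $c$ locally uniformly in $\mathbb C$. By Rouché's theorem, $S_\nu$ has an attracting fixed point tending to $c$. By Lemma 3 it corresponds to a zero of $f_\nu$, so (iii) holds. $\square$

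### 2.2 Proof of Theorem 1

(a) Suppose that $m$ occurs at least four times and that a generally convergent method exists. Then $T_f$ has four attracting fixed points, so $D\ge2$. By Lemma 3, the cross-ratio of four zeros takes only finitely many values on $\Omega$, which is impossible.

For the converse, put $\sigma_j=1/(x-\xi_j)$ and $p_i=\sum_jm_j\sigma_j^i$, so that $p_0=d$. Differentiating $f'/f$ expresses $p_1,\dots,p_{r+1}$ rationally in $f(x),\dots,f^{(r+1)}(x)$. Let $E=\mathbb C(p_1,\dots,p_{r+1})$.

The Jacobian of $p_1,\dots,p_r$ with respect to the $\sigma_j$ is a nonzero multiple of a Vandermonde determinant. So $p_1,\dots,p_r$ form a transcendence basis of $\mathbb C(\sigma_1,\dots,\sigma_r)$, and the derivations $\partial/\partial p_i$ preserve the intermediate field $E$. Write

$$\omega(t)=\prod_j(t-\sigma_j)=t^r+\sum_{i=1}^rc_it^{i-1}.$$

Then

$$\frac{\mathrm dp_{r+1}}{r+1}+\sum_{i=1}^rc_i\frac{\mathrm dp_i}{i}=\sum_jm_j\,\omega(\sigma_j)\,\mathrm d\sigma_j=0 .$$

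Hence $c_i=-\frac{i}{r+1}\,\partial p_{r+1}/\partial p_i$ belongs to $E$.

The polynomial $Q(t)=\omega(t)\sum_jm_j/(t-\sigma_j)$ is the polynomial part of $\omega(t)\sum_{i<r}p_it^{-i-1}$, so it also has coefficients in $E$. Since $Q(\sigma_j)=m_j\omega'(\sigma_j)$, we obtain

$$\prod_{m_j=m}(t-\sigma_j)=\gcd(\omega,\,Q-m\omega')\in E[t].$$

Therefore the coefficients of $g(t)=\prod_{m_j=m}(t-\xi_j)$ are rational functions of $x$ and the $r+2$ data.

If $\deg g=1$, let $T_f(x)$ be the zero of $g$. If $\deg g=2$, apply Newton's method to $g$. If $\deg g=3$, translate $g$ to the form $t^3+At+B$ and apply Newton's method to $g(t)/(3At^2+9Bt-A^2)$. This is McMullen's generally convergent algorithm for cubics [9]. In each case the zeros of $g$ are superattracting, and they attract a dense open set of pairs.

(b) Suppose that $n\le r-1$. Clearly $Z\not\equiv x$. Merge a zero of multiplicity $m$ with another zero to obtain a type $\lambda_1$. Merge the resulting zero with one more to obtain $\lambda_2$. We denote the merged zero by $\xi$ in both. These types are admissible, and they have $r-1$ and $r-2\ge2$ entries. All the assertions of Lemma 2 apply to both, because $n\le(r-2)+1$.

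*Step 1: on $P_{\lambda_1}$ the iteration has degree at most one.* Let $(f_0,x_0)$ be a generic point of $P_{\lambda_1}\times\mathbb C$. It is regular, and $T_{f_0}(x_0)$ is finite. Use (8) to undo the first merger, so that $f_\varepsilon\in P_\lambda$ and $\xi_\varepsilon$ has multiplicity $m$ for small $\varepsilon\ne0$. Since $\Omega$ is dense, Lemma 4 applies to $f_0$ and to each such $f_\varepsilon$. In particular, $\deg T_{f_\varepsilon}\le D$.

Assume that $T_{f_0}$ satisfies (i). A rational function of degree at most $D$ is determined by its first $2D+1$ Taylor coefficients at $x_0$. These coefficients are also local coordinates near $T_{f_0}$ on the space of rational maps of degree $D$, which has dimension $2D+1$. Indeed, a first variation of a reduced fraction $P/Q$ has numerator $Q\,\delta P-P\,\delta Q$ of degree at most $2D$. So the variation is zero if it vanishes to order $2D+1$ at $x_0$.

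By (9), it follows that $T_{f_\varepsilon}$ has degree $D$ and differs from $T_{f_0}$ by $O(\varepsilon^2)$ in this space. The fixed point $\xi$ of $T_{f_0}$ is attracting, hence simple. So the only fixed point of $T_{f_\varepsilon}$ near $\xi$ is of the form $\xi+O(\varepsilon^2)$. But $T_{f_\varepsilon}$ has degree $D\ge2$, so it satisfies (i) and fixes $\xi+\beta\varepsilon$. This contradiction excludes (i).

*Step 2: on $P_{\lambda_1}$ the iteration is a Möbius map with constant multiplier.* If (iii) held generically, irreducibility would give a single index $j$ with $T_f\equiv\xi_j$, contrary to Lemma 2(b). So (ii) holds generically. The multiplier $T_f'(\xi)$ takes finitely many values, hence it is a nonzero constant $1/\kappa$. Thus

$$\frac1{T_f(x)-\xi}-\frac{\kappa}{x-\xi}$$

does not depend on $x$. Differentiation gives

$$T_f'(x)\,(x-\xi)^2=\kappa\,\big(T_f(x)-\xi\big)^2 \tag{11}$$

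for generic $(f,x)\in P_{\lambda_1}\times\mathbb C$.

*Step 3: on $P_{\lambda_2}$ the iteration is a closed formula for $\xi$.* Let $(f_0,x_0)$ be a generic point of $P_{\lambda_2}\times\mathbb C$, and put $z=T_{f_0}(x_0)$ and $z'=T_{f_0}'(x_0)$. The point is regular, and $z\notin\{x_0,\infty\}$. Use (8) to undo the second merger, with $\xi_\varepsilon$ the zero produced by the first one. By continuity, (11) holds for $f_\varepsilon$ and $\xi_\varepsilon$ at $x_0$. With (9), this gives

$$z'(x_0-\xi-\beta\varepsilon)^2=\kappa(z-\xi-\beta\varepsilon)^2+O(\varepsilon^2).$$

The coefficients of $1$ and $\varepsilon$ yield

$$z'(x_0-\xi)^2=\kappa(z-\xi)^2,\qquad z'(x_0-\xi)=\kappa(z-\xi).$$

Hence $\kappa(z-\xi)(z-x_0)=0$, and so $z=\xi$. We have shown that $T_f(x)=\xi$ generically on $P_{\lambda_2}\times\mathbb C$. This contradicts Lemma 2(b), and therefore $n\ge r$. $\square$

**Remark 1** Suppose that $m$ occurs once and $r\ge2$. By Lemma 2(b) and the construction in part (a), under (H) the least number of evaluations in a closed rational formula for the $m$-fold zero is exactly $r+2$. For $r\ge4$, iteration can thus save at most two evaluations per step.

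### 2.3 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2* The bound is attained by the method $T_f\equiv\xi$ constructed above. Suppose that $n\le r+1$. Merge two zeros whose multiplicities add up to $m$. This gives a type $\lambda'$ with $r-1$ entries and two zeros $\xi,\eta$ of multiplicity $m$.

*Step 1: a generic point of $P_{\lambda'}\times\mathbb C$ may be assumed regular.* For a method of Hermite type this is Lemma 2(a). Otherwise $\lambda=(2,1,\dots,1)$ and $d=r+1$. By adding unused evaluations, we may assume that $n=d$ and that the functionals are linearly independent.

Apply Lemma 1(b) to $f=(t-\xi)^2(t-\eta)^2u$, for which $b=2$ and $N=d-1$. On this family $x,s_1,\dots,s_{d-2}$ are independent, and $\xi,\eta$ are independent over $F_{d-3}$. So $L_1,\dots,L_{d-1}$ are defined and linearly independent at a generic point.

If $s_{d-1}$ is transcendental over $F_{d-2}$, the same is true of $L_1,\dots,L_d$. If it is not, the points $(x,s_1,\dots,s_{d-1})$ are Zariski dense in an irreducible hypersurface $\Sigma\subset\mathbb C^d$, and we rewrite the last evaluation as follows.

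Complete $L_1,\dots,L_{d-1}$ to a basis with two constant functionals $L',L''$. Modulo the earlier functionals, $L_d=c'L'+c''L''$ with rational coefficients that are not both zero. After exchanging $L'$ and $L''$ if necessary, $c'\not\equiv0$ and $c''/c'$ has no pole along $\Sigma$. Replace $L_d$ by $L'+(c''/c')L''$, and express the old datum $s_d$ in $Z$ through the new data. This does not change the iteration on $P_\lambda$, where all $d$ data are independent by (7). Now $L_1,\dots,L_d$ are defined and linearly independent at a generic point of $P_{\lambda'}\times\mathbb C$.

We claim that $s_{d-1}$ and $s_d$ are not both algebraic over $F_{d-2}$. At least one of $\xi,\eta$, say $\xi$, is transcendental over $F_{d-2}$. Choose a derivation $\partial$ over $F_{d-2}$ with $\partial\xi\ne0$. If the claim were false, $\partial$ would annihilate all the data and all the coefficients of the $L_i$. Then $\partial f$ and $\partial^2f$ would both lie in the common kernel of the $L_i$, which has dimension one. But $\partial f$ is nonzero and vanishes at $t=\xi$, whereas

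$$(\partial^2f)(\xi)=2(\partial\xi)^2(\xi-\eta)^2u(\xi)\ne0 .$$

This proves the claim. So the points $(x,s_1,\dots,s_d)$ are Zariski dense in a subvariety of codimension at most one, and regularity follows as in Lemma 2(a).

*Step 2: the fixed points of $R$.* We claim that, if $D\ge1$, the map $R$ has only one attracting fixed point and none with multiplier $\pm1$. This is clear for $D=1$.

For $D\ge2$, any further fixed point of either kind attracts a nonempty open set. The pairs $(f,M)$ with $T_f=M^{-1}\circ R\circ M$ form an algebraic set that projects onto $\Omega$. So $M$ can be chosen continuously on some nonempty open subset of $\Omega$. This gives an open set of pairs $(f,x_0)$ whose orbits converge to a point other than the zero of multiplicity $m$, contrary to the hypothesis.

*Step 3: the contradiction.* A generic $f_0\in P_{\lambda'}$ is a limit of polynomials in $\Omega$ in two ways, by splitting $\eta$ or by splitting $\xi$. So Lemma 4 applies to $T=T_{f_0}$ with each of these two zeros. The same alternative holds for both, because it is determined by $\deg T$.

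In case (i), $R$ has two attracting fixed points, contrary to Step 2. In case (iii), $T\equiv\xi$ and $T\equiv\eta$, which is absurd.

So (ii) holds generically. The multiplier at $\xi$ takes finitely many values, hence it is a constant $\rho$ on $P_{\lambda'}$. Exchanging the labels $\xi$ and $\eta$ does not change $f_0$, so the multiplier at $\eta$ is also $\rho$. The multipliers of a Möbius map at two distinct fixed points have product one. Thus $\rho=\pm1$, again contrary to Step 2. $\square$

*Proof of Corollary 1* Here $r=d-m+1\ge4$ and (H) holds, so the inequalities follow from Theorem 1.

Consider any generally convergent method. If a simple zero were fixed by $T_f$ for generic $f$, then by symmetry all $r$ zeros would be fixed. For $D\le1$ this is impossible, since $T_f$ is not the identity. For $D\ge2$ it is excluded by the cross-ratio argument. So, for generic $f$, no orbit converges to a simple zero, and the pairs converging to the multiple zero are dense. Since $2=1+1$, Theorem 2 gives $n(d,2)=r+2=d+1$. $\square$

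### 2.4 Special cases

The hypothesis $r\ge4$ in Theorem 1(b) cannot be removed. Consider the relaxed Newton scheme

$$T_f(x)=x-d\,\frac{f(x)}{f'(x)}. \tag{12}$$

The point $T_f(x)$ is classical in Laguerre's theory of polar derivatives, and the following statement is close to his separation theorem [13, Section 13].

**Proposition 1** *Let $f$ have degree $d$ and a zero $\xi$ of multiplicity $m>d/2$. Suppose that all its zeros lie on a circle or line $C$. Then $\xi$ is attracting for (12), and every orbit starting outside $C$ converges to $\xi$. In particular, if $r\le3$ and $m>d/2$, two evaluations suffice for general convergence.*

*Proof* The multiplier at $\xi$ is $1-d/m\in(-1,0]$. The case $m=d$ is trivial, so let $m<d$ and $\xi=\xi_1$. Scheme (12) says that

$$\frac{d}{x-T_f(x)}=\sum_j\frac{m_j}{x-\xi_j}.$$

In the coordinate $\sigma=1/(t-\xi)$, with $\tau_j=1/(\xi_j-\xi)$, it becomes

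$$S(\sigma)=\sigma-\frac{d}{(d-m)\,G(\sigma)},\qquad G(\sigma)=\sum_{j\ge2}\frac{m_j}{d-m}\,\frac1{\sigma-\tau_j}.$$

The curve $C$ becomes a line, which an affine change makes the real axis. The weights in $G$ add up to one. For $\operatorname{Im}\sigma>0$, the Cauchy–Schwarz inequality gives $-\operatorname{Im}G\ge|G|^2\operatorname{Im}\sigma$, that is, $\operatorname{Im}(1/G)\ge\operatorname{Im}\sigma$. The lower half-plane is symmetric, so

$$|\operatorname{Im}S(\sigma)|\ge\frac m{d-m}\,|\operatorname{Im}\sigma| .$$

Hence every nonreal orbit tends to $\sigma=\infty$, which corresponds to $\xi$. Finally, any three points lie on a circle or line. $\square$

**Remark 2** Proposition 1 holds in every degree for polynomials with only real zeros and $m>d/2$. It is therefore essential in Theorem 1(b) that the zeros range over the complex plane.

## 3 Test problems

We apply the results to the types of three test polynomials from [4] and to one further family. The lower bounds concern a whole type, not an individual polynomial.

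*Example 1* The van der Waals polynomial $f_1(x)=(x-1.75)^2(x-1.72)$ has type $(2,1)$. Scheme (12) gives

$$\frac{x_{k+1}-1.75}{x_{k+1}-1.72}=-\frac12\,\frac{x_k-1.75}{x_k-1.72}.$$

On the Riemann sphere, every initial guess other than $1.72$ leads to the double zero, with two evaluations per step.

*Example 2* The characteristic polynomial

$$f_2(x)=(x-4)^3(x+4)(x-8)(x-20)(x-12)(x+12)$$

has type $(3,1,1,1,1,1)$, and $6\le n(8,3)\le8$. Consider any rational method with at most five evaluations for which the triple zero is attracting, for instance (1) or (2). There is a nonempty open set of pairs $(f,x_0)$, with $f$ of this type, on which it converges to no zero.

*Example 3* The polynomial $f_3(x)=((x-1)^3-1)^{50}$ has type $(50,50,50)$. Although its degree is $150$, five evaluations suffice for general convergence on this type. With a fourth zero of multiplicity $50$, no number of evaluations suffices for a rational method.

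*Example 4* For the type $(m,1,1)$ with $m\ge3$, Proposition 1 gives convergence to the multiple zero from a dense open set with two evaluations. For $m=2$, Theorem 2 shows that the same task, with the double zero attracting, needs exactly five. After one more simple zero is added, at least four evaluations are needed for every $m$, and exactly six for $m=2$.

## 4 Conclusions

For rational methods without memory, the cost of general convergence is governed by the number $r$ of distinct zeros. When $r\ge4$, hypothesis (H) holds and the target multiplicity occurs at most three times, the least number of evaluations per step is $r$, $r+1$ or $r+2$. For one double zero and at least three simple zeros it is $r+2=d+1$, as many as are needed to read every coefficient. On some types with two or three distinct zeros, two evaluations suffice. Good dynamical planes on such types therefore do not predict general convergence on larger ones.

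We have not closed the gap of two evaluations in general, in particular for $n(d,m)$ with $m\ge3$. The lower bounds also leave out non-Hermite information when several zeros are multiple, as well as iteration functions that are not rational.
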